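# Four Arms for Causal Discovery with Parametric Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eberhardt and Scheines showed that one experiment with independent parametric interventions reveals the causal graph of a faithful, acyclic, causally sufficient system of $N$ variables. Their experiment records which interventions each unit receives, and so distinguishes exponentially many conditions. We show that four conditions suffice, provided the mechanisms are continuous and satisfy a positivity condition. In each condition the interventions are switched on independently, with known probabilities, and the switches go unrecorded. One explicit design works for every such model, whatever the form of its mechanisms and interventions. For $N\ge4$, no design of this kind with three conditions does. For finite-valued variables and generic probabilities, we also give bounds independent of $N$ when the probabilities are unknown and, for randomizing interventions, when confounding is confined to groups of bounded size.

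**1. Introduction.** Much of the theory of causal discovery asks how many different experimental conditions a system must be observed in before its structure is determined. For structural interventions, which cut a variable off from its causes, the worst-case answer is about $\log_2N+1$ (Eberhardt, Glymour, and Scheines 2005). Hauser and Bühlmann (2014) replace $N$ by the size of the largest clique that observation leaves unoriented. Hu, Li, and Vetta (2014) obtain $O(\log\log N)$ in expectation with an adaptive randomized strategy.

For parametric interventions, which alter a mechanism without cutting its inputs, Eberhardt and Scheines (2007, Theorem 2) show that one experiment is enough. But that experiment has $N-1$ independent, recorded switches, and thus $2^{N-1}$ conditions. If one counts conditions and uses only the invariance of untargeted mechanisms, parametric interventions identify exactly what structural ones do (Yang, Katcoff, and Uhler 2018).

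A constant number of conditions is known to suffice when the model or the interventions have a special form. Three can suffice for linear models under shifts (Rothenhäusler et al. 2015), and for invertible nonlinear models whose Gaussian noise is rescaled (Montagna 2026). Montagna and Locatello (2026) continue this line, again with fixed structural functions and interventions on the noise. Unrecorded interventions have been disentangled when the network is known (Kumar and Sinha 2021), and when it is linear Gaussian and each intervention has one target (Kumar, Shiragur, and Uhler 2024).

Here both the mechanisms and the parametric interventions are unknown and of no prescribed form, as they are for Eberhardt and Scheines. Under continuity and positivity, we show that four distributions of the measured variables contain everything their experiment reveals. For $N\ge4$, four is the minimum among designs that are fixed in advance and have independent switches.

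**2. Causal Discovery with Unrecorded Interventions.** A *model* consists of a directed acyclic graph on $X_1,\dots,X_N$ and two conditional densities for each variable,
$$p_i^{\rm off}(x_i\mid \mathrm{pa}_i)\quad\text{and}\quad p_i^{\rm on}(x_i\mid \mathrm{pa}_i).$$
An exogenous switch $I_i\in\{0,1\}$ selects between them. Until Theorem 4 we assume causal sufficiency, that is, no unmeasured common causes.

Each variable takes values in a separable metric space. Its density is taken with respect to a $\sigma$-finite Borel measure of full support. This covers discrete, continuous and vector-valued variables. We use two assumptions.

- A model is *regular* if its conditional densities are jointly continuous and $p_i^{\rm off}+p_i^{\rm on}>0$ everywhere. For discrete variables only the positivity is a restriction.
- A model is *faithful* if, with the switches set by independent fair coins, every conditional independence among the variables and switches is a d-separation in the graph augmented with the arrows $I_i\to X_i$. This is the assumption behind the collider tests of Eberhardt and Scheines.

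An *arm* is a group of units in which switch $i$ is on with probability $\lambda_i$, independently of the other switches. Following Shyamal, Zhang, and Uhler (2025), who study such designs with recorded assignments, we call $\lambda_i$ a *dosage*. Here the assignments are not recorded, so an arm reveals only
$$P_\lambda(x)=\prod_i\big[(1-\lambda_i)\,p_i^{\rm off}+\lambda_i\,p_i^{\rm on}\big].\tag{1}$$
Equivalently, every unit receives every intervention, but an intervention takes effect only some of the time (compare Korb et al. 2004; Eaton and Murphy 2007).

A *design* is a list of arms fixed in advance. The recorded experiment amounts to knowing $P_\lambda$ for every $\lambda\in\{0,1\}^N$. As in the original theorem, we work with population distributions.

**3. Results.** Number the variables arbitrarily and consider the four arms
$$\lambda_i^0=\frac12,\qquad \lambda_i^s=\frac12+\frac1{2(100i+s)}\quad(s=1,2,3).\tag{2}$$

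> **Theorem 1.** Two regular models that agree in the four arms (2) agree in every arm, including all $2^N$ settings of the switches. If both are faithful, they have the same graph. (Proof in Appendix.)

The first statement does not use faithfulness, and neither statement has an exceptional set of models. As in the original theorem, one designated variable may be left without a switch. The four arms can be run together as one experiment, in which a two-bit label replaces the $N-1$ recorded switches.

> **Theorem 2.** (a) Let $N\ge4$. For every design with at most three arms, there are two regular, faithful models on $N$ binary variables that have different graphs and agree in every arm of the design.
>
> (b) The same holds for every design with fewer than $\log_2N+1$ arms whose dosages are all $0$ or $1$. (Proof in Appendix.)

Part (b) carries the familiar logarithmic bound over to this setting. It shows that the saving in Theorem 1 comes from randomizing within arms. It also shows that an all-on arm and an all-off arm do not suffice in general, contrary to a remark in the appendix of Eberhardt and Scheines (2007).

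To see where Theorem 1 comes from, put
$$P=\prod_i\frac{p_i^{\rm off}+p_i^{\rm on}}2,\qquad h_i=\frac{p_i^{\rm on}-p_i^{\rm off}}{p_i^{\rm on}+p_i^{\rm off}}\in[-1,1].$$
Then (1) becomes
$$P_\lambda=P\prod_i\big(1+(2\lambda_i-1)h_i\big).\tag{3}$$
Arm $0$ gives $P$. The other arms give, at each $x$, three values of the polynomial $\prod_i(s+100i+h_i(x))$.

Three values do not determine a polynomial of large degree, but acyclicity links the polynomials at different points. Given two rival models, a suitable ratio over four points cancels all factors but one on each side. What remains is a problem about two variables, which the three values settle. We can then remove a variable and repeat.

A bounded number of arms still suffices if the dosages are unknown. Call a design *generic* if its dosages lie in $(0,1)$ and are algebraically independent over the rationals. Almost every design is generic, and the condition does not refer to the model.

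> **Theorem 3.** Fix a generic design with $23$ arms. For every regular, faithful model with finite-valued variables, the graph can be recovered from the $23$ distributions without knowledge of the dosages. In particular, $X_j$ has no children if and only if its $23$ conditional probability tables, given all other variables, lie on one straight line. (Proof in Appendix.)

Finally, allow the off mechanisms to depend on independent, uncaused latent variables. Link two measured variables if they share a latent parent, and call the resulting connected components *districts*. Call the interventions *randomizing* if $p_i^{\rm on}$ is a given positive distribution $q_i(x_i)$ that ignores all parents. An arm with dosages below $1$ still cuts no edge, so it is still a parametric experiment.

> **Theorem 4.** Consider acyclic models with finite-valued measured variables, randomizing interventions, and unknown districts of size at most $k\le N$. Neither regularity nor faithfulness is assumed. Two such models that agree on a generic design with $12\cdot2^k+1$ arms agree in every arm. If each variable has at least two values, no design with fewer than $2^{k-1}$ arms has this property. (Proof in Appendix.)

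These $\Theta(2^k)$ arms therefore determine the outcome of every structural intervention. In particular, they determine whether one variable affects another when all the rest are held fixed.

**4. Discussion.** Table 1 collects the bounds for $N\ge4$. Its first three rows concern finding the graph of a regular, faithful, causally sufficient model. The last concerns finding all the distributions $P_\lambda$.

TABLE 1. Number of Arms

| Setting | Arms |
|---|---|
| Dosages $0$ or $1$ | at least $\log_2N+1$ |
| Known dosages | exactly $4$ |
| Unknown generic dosages, finite-valued variables | at most $23$ |
| Known generic dosages, finite-valued variables, randomizing interventions, districts of size at most $k$ | between $2^{k-1}$ and $12\cdot2^k+1$ |

The upper bounds do not conflict with the characterization of Yang, Katcoff, and Uhler. In our arms every mechanism may change, so there may be no invariance to detect. The information lies in the fact that each mechanism moves along a line as its dosage varies.

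The theorems concern identification and give no sample sizes. The arms (2) are close together, and telling them apart may take many observations. An experimenter who can record the switches cheaply should do so. Theorem 2 is a worst-case statement about fixed designs, and its two models depend on the design. We do not claim that the constants $23$ and $12$ are optimal, or that Theorem 4 extends to arbitrary parametric interventions.

## Appendix: Proofs

Several ideas used below have precedents.

- Removing childless variables by examining the log density appears in Rolland et al. (2022).
- Our cross-ratios are finite-difference analogues of the second derivatives used by Montagna (2026).
- The construction for Theorem 2 is a bifurcation from a simple eigenvalue (Crandall and Rabinowitz 1971), carried out here directly.
- Lemma 4 is a parameter count in the spirit of Sontag (2002).

A *box* is a set of four points obtained by giving two values to each of two coordinates, or blocks of coordinates, and fixing the rest. The *cross-ratio* of a positive function $\phi$ on a box is
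$$\frac{\phi(x,y)\,\phi(\tilde x,\tilde y)}{\phi(x,\tilde y)\,\phi(\tilde x,y)}.$$
It is multiplicative in $\phi$, and it equals $1$ if $\phi$ ignores either coordinate.

Call a law *positive* if it has the same null sets as the product of the reference measures. Its marginals and almost all its conditionals are then positive, and every set of probability one is dense. Primes never denote derivatives.

### Four arms suffice

**Lemma 1.** Let $(X,Y)$ have a positive law, and let $h$ be bounded and continuous with $E[h\mid X]=0$. Suppose that on every box
$$\big(h(x,y)-h(x,\tilde y)\big)\big(h(x,y)-h(\tilde x,y)\big)=0 .$$
Then $h$ does not depend on $x$.

*Proof.* Suppose $h(\cdot,y)$ is nonconstant for some $y$. For every $x$ we can choose $\tilde x$ to make the second factor nonzero, so $h(x,\cdot)$ is constant. Hence $h=E[h\mid X]=0$ almost surely, and everywhere by continuity. This is a contradiction. ∎

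**Lemma 2.** Let $(X,Y)$ have a positive law. Let $h,h'$ be continuous functions into $[-1,1]$ with $E[h\mid X]=0$ and $E[h'\mid Y]=0$. Let $\alpha,\beta\ge100$ and $L=|\alpha-\beta|\ge100$. Suppose that, for $s=1,2,3$, the functions $s+\alpha+h$ and $s+\beta+h'$ have equal cross-ratios on every box. Then $h$ does not depend on $x$.

*Proof.* *Step 1: one box.* Let $a,b,c,d$ be the values of $\alpha+h$ at $(x,y),(x,\tilde y),(\tilde x,y),(\tilde x,\tilde y)$, and let $a',b',c',d'$ be those of $\beta+h'$. The left side of the next equation has degree at most three in $s$ and vanishes at $1,2,3$. So there is a number $\kappa$, depending on the box, such that
$$(s+a)(s+d)(s+b')(s+c')-(s+b)(s+c)(s+a')(s+d')=\kappa(s-1)(s-2)(s-3).$$
Put $w(t)=(t+1)(t+2)(t+3)$. Substituting $s=-a,-b,-c$ gives
$$(a-b)(a-c)=\frac{\kappa\,w(a)}{(a-a')(a-d')},$$
$$(a-b)(b-d)=\frac{\kappa\,w(b)}{(b-b')(b-c')},\qquad (a-c)(c-d)=\frac{\kappa\,w(c)}{(c-b')(c-c')}.$$
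Each right side is $\kappa w(\alpha)/L^2$ times a number in
$$[\,0.99^3/1.02^2,\ 1.01^3/0.98^2\,]\subset[0.93,1.08].$$
The same holds with primed and unprimed letters exchanged, $\alpha$ replaced by $\beta$, and $\kappa$ replaced by $-\kappa$.

Let $R=1.17>1.08/0.93$, and write $A\approx B$ if $A=rB$ for some $r\in[1/R,R]$. With $C=w(\alpha)/w(\beta)>0$, we obtain
$$a-c\approx b-d,\quad a-b\approx c-d,\quad a'-c'\approx b'-d',\quad a'-b'\approx c'-d',\tag{4}$$
$$(a-b)(a-c)\approx-C\,(a'-b')(a'-c').\tag{5}$$
For $\kappa\neq0$ these follow by division. For $\kappa=0$ the two quartics have the same roots, so $\{a,d\}=\{b,c\}$ and $\{a',d'\}=\{b',c'\}$ as multisets. Then (4) and (5) hold with equality.

If $\kappa=0$ on every box, Lemma 1 finishes the proof. So suppose that $\kappa\ne0$ on some box. By (4), every one-variable section of $h$ and of $h'$ is then nonconstant. Each section therefore has positive standard deviation $\sigma$. We derive a contradiction.

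*Step 2: approximate additivity.* Fix any $(x_*,y_*)$, and put $f=h(\cdot,y_*)$ and $g'=h'(x_*,\cdot)$. Choose $x_0,y_0$ with
$$|f(x_0)-Ef|\le\sigma(f),\qquad |g'(y_0)-Eg'|\le\sigma(g').$$
Put $g=h(x_0,\cdot)$ and $f'=h'(\cdot,y_0)$. Thus $f,f'$ are functions of $X$, and $g,g'$ are functions of $Y$. By (4),
$$h=g+f-f(x_0)+e,\qquad h'=f'+g'-g'(y_0)+e',$$
where $|e|\le0.17\,|f-f(x_0)|$ and $|e'|\le0.17\,|g'-g'(y_0)|$. Since $0.17\sqrt2<1/4$,
$$\|e\|_2\le\sigma(f)/4,\qquad\|e'\|_2\le\sigma(g')/4.\tag{6}$$

*Step 3: two signs for one covariance.* Let $\Delta$ denote the difference between $x$ and $\tilde x$, or between $y$ and $\tilde y$. Applying (4) to each of the four differences in (5) gives, on every box,
$$\Delta f\,\Delta g=-Cr\,\Delta f'\,\Delta g'\quad\text{for some }r\in[R^{-5},R^5].$$
Fixing a pair with $\Delta g\neq0$ yields a constant $\gamma\ne0$ such that $\Delta f=\gamma r\,\Delta f'$ for all $x,\tilde x$. Fixing a pair with $\Delta f\neq0$ yields a constant $\gamma'$ such that $\Delta g'=\gamma'r\,\Delta g$ for all $y,\tilde y$. In both cases $r$ varies within $[R^{-5},R^5]$, and the minus sign gives $\gamma\gamma'<0$.

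The product $\Delta f\,\Delta f'$ has the sign of $\gamma$ wherever it is nonzero. Its absolute value is at least $R^{-5}(\Delta f)^2/|\gamma|$, and also at least $R^{-5}|\gamma|(\Delta f')^2$. Average both bounds over two independent copies of $X$ and take their geometric mean. This shows that $f$ and $f'$ have a correlation with the sign of $\gamma$ and absolute value at least $R^{-5}>0.45$. The same holds for $g$ and $g'$, with the sign of $\gamma'$.

The two conditional mean assumptions give
$$0=\operatorname{Cov}(f',h)=\operatorname{Cov}(f',g)+\operatorname{Cov}(f',f)+\operatorname{Cov}(f',e),$$
$$0=\operatorname{Cov}(g,h')=\operatorname{Cov}(f',g)+\operatorname{Cov}(g,g')+\operatorname{Cov}(g,e').$$
By (6), the last term in each line is smaller in absolute value than the term before it. So $\operatorname{Cov}(f',g)$ has both the sign of $-\gamma$ and the sign of $-\gamma'$. This is impossible. ∎

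**Theorem 1** (proof). Let $V$ be a finite set of positive integers, and let $P$ be a positive law for $(X_i)_{i\in V}$. Call continuous functions $h_i$ into $[-1,1]$ *adapted* to an ordering of $V$ if each $h_i$ depends only on $x_i$ and earlier coordinates, and has mean zero given the earlier coordinates. The functions in (3) are adapted to any causal ordering of their model. The first assertion of the theorem thus follows from this claim.

*Claim.* Suppose that $(h_i)$ and $(h_i')$ are adapted, under the same $P$, to possibly different orderings. Put $z_i=100i+h_i$ and $z_i'=100i+h_i'$. If
$$\prod_{i\in V}(s+z_i)=\prod_{i\in V}(s+z_i')\qquad(s=1,2,3),\tag{7}$$
then $h_i=h_i'$ for all $i$.

By continuity, (7) holds everywhere if it holds almost everywhere. We use induction on $|V|$, the empty case being trivial. Let $j$ be last in the second ordering, so that only the $j$th factor on the right can depend on $x_j$. From now on, all references to order concern the first ordering.

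*No $h_i$ with $i\ne j$ depends on $x_j$.* Suppose otherwise, and let $n$ be the last index for which $h_n$ depends on $x_j$. Then $n$ comes after $j$. Let $W$ be the block of variables after $n$, and let $U$ be the block before $n$ with $X_j$ omitted.

If $W$ is nonempty, take cross-ratios of (7) in $(X_j,W)$. No factor on the left depends on both. Hence the four values of $z_j'$ satisfy
$$(s+a')(s+d')=(s+b')(s+c')$$
at three values of $s$, and therefore at all. Taking $s=-a'$ gives $(a'-b')(a'-c')=0$. Apply Lemma 1 conditionally on $U$, with $W$ in the role of $X$. It shows that $h_j'$ does not depend on $W$ for almost every value of $U$, and so for every value by continuity.

Whether or not $W$ is empty, it follows that $E[h_j'\mid U,X_n]=0$. We also have $E[h_n\mid U,X_j]=0$.

Now take cross-ratios of (7) in $(X_j,X_n)$. Only $s+z_n$ survives on the left, and only $s+z_j'$ on the right. Apply Lemma 2 conditionally on $U$, with $\alpha=100n$ and $\beta=100j$. It shows that $h_n$ does not depend on $x_j$ for almost every value of $U$, and hence for every value. This contradicts the choice of $n$.

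*The functions $h_j$ and $h_j'$ are equal.* Fix the other coordinates $x_{-j}$. Let $a,c$ be the values of $z_j$ at two values of $x_j$, and let $a',c'$ be those of $z_j'$. By (7),
$$(s+a)(s+c')=(s+c)(s+a')$$
at three values of $s$, and therefore at all. Comparing linear coefficients shows that $\delta=h_j-h_j'$ does not depend on $x_j$. Comparing constant terms gives $\delta\,(a-c)=0$.

On the open set of $x_{-j}$ where $\delta\ne0$, both functions are thus constant in $x_j$. For almost every such $x_{-j}$, the mean-zero conditions force both constants to be zero. So the set is empty.

Cancel the $j$th factors in (7). The remaining functions ignore $x_j$. By iterated expectations, they are adapted under the marginal law on $V\setminus\{j\}$. Induction proves the claim.

For the second assertion, the two models give the same law for the variables and switches together. By faithfulness, their augmented graphs have the same d-separations. They therefore have the same adjacencies and unshielded colliders (Verma and Pearl 1990). The collider test of Eberhardt and Scheines now applies: an edge between $X_i$ and $X_j$ points into $X_i$ exactly when $I_i\to X_i\leftarrow X_j$ is an unshielded collider. This needs a switch at only one end of each edge. ∎

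### Three arms do not

For $\theta$ near $1/7$, let $(X_1,X_2,X_3)=(X,Y,Z)\in\{-1,1\}^3$ have the positive law
$$\Pi_\theta(x,y,z)=\tfrac18\big(1+\tfrac12xy+\tfrac12yz+\theta xz\big).$$
This law is unchanged when all three signs are flipped. Conditional expectations therefore preserve parity, and those of odd functions given at most two coordinates are linear. In particular,
$$E[X\mid y,z]=\tfrac{2(1-\theta)}3\,y+\tfrac{4\theta-1}3\,z,\tag{8}$$
and likewise with $x$ and $z$ exchanged. At $\theta=1/7$, the successive regression residuals are
$$u_1=x,\qquad u_2=y-\tfrac12x,\qquad u_3=z+\tfrac17x-\tfrac47y.$$

**Lemma 3.** Let $\eta\to0$ through nonzero values. For each $\eta$, let $p_1(x)p_2(y\mid x)p_3(z\mid x,y)$ be a law, and let $g_i$ be a function of the first $i$ coordinates with mean zero under $p_i$. Suppose the law tends to $\Pi_{1/7}$ and each $g_i$ tends to a nonzero multiple of $u_i$. Then, for fixed numbers $\pi_i$, the mechanisms
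$$p_i\cdot\big(1+\eta(I_i-\pi_i)g_i\big)\tag{9}$$
eventually form a regular, faithful model on the complete graph with order $X,Y,Z$.

*Proof.* The mechanisms are eventually positive. For faithfulness, it suffices to show that any two nodes are either dependent or d-separated given any set of other nodes. Conditioning on further switches affects neither d-separation nor the limits below. Let $S$ be the set of measured variables conditioned on.

*Two measured variables.* Under $\Pi_{1/7}$ each pair is dependent marginally and, by (8) and its mirror image, given the third variable. These dependences persist for small $\eta$.

*A switch $I_i$ and a variable $W$.* The odds of $I_i=1$ given $S,W$ are $1+\eta E[g_i\mid S,W]+O(\eta^2)$. So dependence follows whenever $E[u_i\mid S,W]$ involves $W$. Under $\Pi_{1/7}$ these expectations are as follows.

| Given | $u_1$ | $u_2$ | $u_3$ |
|---|---|---|---|
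| $x$ | $x$ | $0$ | $0$ |
| $y$ | $y/2$ | $3y/4$ | $0$ |
| $z$ | $z/7$ | $3z/7$ | $36z/49$ |
| $x,y$ | $x$ | $y-x/2$ | $0$ |
| $x,z$ | $x$ | $(7z-x)/16$ | $3(7z-x)/28$ |
| $y,z$ | $(4y-z)/7$ | $(10y+z)/14$ | $24(2z-y)/49$ |
| $x,y,z$ | $u_1$ | $u_2$ | $u_3$ |

The variable $W$ is absent in only two situations. Either all of $S\cup\{W\}$ precedes $X_i$, or $S$ contains $X_i$ and all its predecessors. Both are d-separations.

*Two switches $I_i,I_j$ with $i<j$.* Their conditional odds ratio is $1+\eta^2\operatorname{Cov}(g_i,g_j\mid S)+O(\eta^3)$. They are d-separated if all of $S$ precedes $X_j$, or if $S$ contains $X_i$ and all its predecessors. Two cases remain.

- If $S=\{W\}$, where $W$ is $X_j$ or later, the mean of $\operatorname{Cov}(u_i,u_j\mid W)$ is $-E\big[E[u_i\mid W]\,E[u_j\mid W]\big]$. This is nonzero by the table.
- If $S$ omits only $W$, where $W$ is $X_i$ or earlier, then $\operatorname{Cov}(u_i,u_j\mid S)$ is $\operatorname{Var}(W\mid S)$ times the coefficients of $W$ in $u_i$ and $u_j$. This is nonzero too. ∎

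**Theorem 2** (proof). Number the arms $0,\dots,m-1$. Put $\pi_i=\lambda_i^0$ and $v_i=(\lambda_i^s-\pi_i)_{s\ge1}$. We construct models on two or three of the variables. In both models the remaining variables are isolated, with the same positive mechanisms and $p^{\rm on}\ne p^{\rm off}$. Adding them preserves faithfulness.

*Case A: $v_j=cv_i$ for some $i\neq j$ and $c\ne0$.* For variables with values $\pm1$, define a model $X_i\to X_j$ by
$$E[X_i\mid I_i]=\eta c(I_i-\pi_i),\qquad E[X_j\mid X_i,I_j]=\tfrac12\big(X_i+\eta(I_j-\pi_j)\big).$$
Define a model $X_j\to X_i$ by
$$E[X_j\mid I_j]=\eta(I_j-\pi_j),\qquad E[X_i\mid X_j,I_i]=\tfrac12\big(X_j+\eta c(I_i-\pi_i)\big).$$
In arm $s$, put $t=\eta(\lambda_j^s-\pi_j)$. Both models give $EX_i=EX_j=t$ and $EX_iX_j=(1+t^2)/2$, so they agree.

Each model consists of the first two mechanisms in (9), with $g_1,g_2$ nonzero multiples of $u_1,u_2$. Deleting $Z$ and its switch in Lemma 3 preserves faithfulness. So both models are faithful for small $\eta\ne0$.

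This proves (b). If $N>2^{m-1}$, two variables have equal or complementary patterns of zeros and ones, and then $v_j=\pm v_i$.

For (a), we may take $m=3$. If Case A does not apply, at most one $v_i$ is zero and the rest are pairwise linearly independent. Since $N\ge4$, we are in the following case.

*Case B: after relabeling, $v_1,v_2,v_3\in\mathbb R^2$ are pairwise linearly independent.* Any three distinct lines through the origin can be mapped linearly to any other three. So there are an invertible matrix $T$ and numbers $w_i\ne0$ with $Tv_i=w_i\,(1,\,i-2)$.

Let $H$ be the seven-dimensional space of functions on $\{-1,1\}^3$ modulo constants. Represent each element by the function with mean zero under $\Pi_\theta$. Write $E_S$ for conditional expectation given $S$ under that law. Decompose $\phi,\psi\in H$ in opposite orders:
$$\phi_1=E_X\phi,\qquad\phi_2=E_{XY}\phi-E_X\phi,\qquad\phi_3=\phi-E_{XY}\phi,$$
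$$\psi_3=E_Z\psi,\qquad\psi_2=E_{YZ}\psi-E_Z\psi,\qquad\psi_1=\psi-E_{YZ}\psi.$$

Build one model of the form (9) from the factorization of $\Pi_\theta$ in the order $X,Y,Z$, with $g_i=\phi_i/w_i$. Build another from the order $Z,Y,X$, with $g_i=\psi_i/w_i$. Both give $\Pi_\theta$ in arm $0$. They agree in arm $s\in\{1,2\}$ exactly when
$$D_s=\prod_i(1+\eta v_i^s\phi_i/w_i)-\prod_i(1+\eta v_i^s\psi_i/w_i)$$
vanishes. Since $D_s$ has mean zero, it is enough that it vanish in $H$.

The map $\Psi(\eta,\theta,\phi,\psi)=\eta^{-1}T(D_1,D_2)\in H^2$ extends smoothly to $\eta=0$, where it equals
$$\big(\phi-\psi,\ (\phi_3-\phi_1)-(\psi_3-\psi_1)\big).$$
For $\psi=\phi$ this is $(0,M_\theta\phi)$, where
$$M_\theta=2\,\mathrm{Id}-E_X-E_Z-E_{XY}-E_{YZ}.$$
We examine $M_\theta$ on three complementary invariant subspaces.

- On even functions of mean zero, $E_X$ and $E_Z$ vanish. So $M_\theta$ is the sum of the orthogonal projections $\mathrm{Id}-E_{XY}$ and $\mathrm{Id}-E_{YZ}$. A function in its kernel depends on $y$ alone, and hence is zero.
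- On odd functions orthogonal to $x,y,z$, all four conditional expectations vanish, and $M_\theta=2\,\mathrm{Id}$.
- On linear functions, (8) gives $M_\theta(x-z)=\frac{7\theta-1}3(x-z)$. At $\theta=1/7$ we also have $M_\theta(x+z)=-\frac87y$ and $M_\theta y=-\frac12(x+z)$.

Thus $\Psi=0$ at $\eta=0$, $\theta=1/7$, $\phi=\psi=x-z$. Its derivative in $(\theta,\phi,\psi)$ at this point maps onto $H^2$. Indeed, varying $\psi$ alone reaches every first component. Varying $\phi$ and $\psi$ together keeps the first component zero and reaches a complement of $x-z$ in the second. Varying $\theta$ reaches $(0,x-z)$.

By the implicit function theorem, $\Psi=0$ has solutions for all small $\eta$ that converge to this point as $\eta\to0$. Along them, $(\phi_1,\phi_2,\phi_3)$ tends to $(\frac67u_1,-\frac47u_2,-u_3)$. Lemma 3 therefore applies to the first model. Exchanging $x$ and $z$ shows that it applies to the second. The two models are regular and faithful, agree in all three arms, and have opposite causal orders. ∎

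### Unknown dosages and latent variables

**Lemma 4.** Fix a generic design with $m$ arms, and let $K$ be a field generated over $\mathbb Q$ by fewer than $m$ real numbers. In some arm, the $N$ dosages are algebraically independent over $K$.

*Proof.* Otherwise all $mN$ dosages lie in a field of transcendence degree at most $(m-1)+m(N-1)<mN$ over $\mathbb Q$. ∎

**Theorem 3** (proof). If $X_j$ has no children, its conditional table is its factor in (1), which moves along a line. Conversely, suppose that in each arm $s$ the table is
$$P_{\lambda^s}(x_j\mid x_{-j})=A(x)+t_sB(x).$$
Write $v_i^s=2\lambda_i^s-1$, and let $J$ be the set of $i$ for which $h_i$ depends on $x_j$. Faithfulness gives $h_j\not\equiv0$. Since $h_j$ has mean zero over $x_j$, we have $j\in J$.

Suppose $J\ne\{j\}$. Let $n$ be its last member in a causal ordering, and let $l$ be its next-to-last. For each $i\in J\setminus\{j\}$, there is a box in $(x_j,x_i)$ on which the cross-ratio of $1+vh_i$ is a nonconstant function of $v$. Otherwise the values of $h_i$ would satisfy $\{a,d\}=\{b,c\}$ on every such box, and Lemma 1 would give $i\notin J$.

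Take cross-ratios of (3) on such boxes for $n$ and for $l$. If $l=j$, use instead the ratio between two values of $x_j$ at which $h_j$ differs. The marginal of $X_{-j}$ cancels in all these ratios. We obtain, for every arm,
$$F(v_n^s)=G(t_s),\qquad F_1(v_l^s)\,F_2(v_n^s)=G_1(t_s).$$
All five functions are rational of degree at most two, all displayed values are positive, and $F,F_1$ are nonconstant. Each of $F,F_1,F_2$ is specified by at most four values of an $h_i$. Each of $G,G_1$ is specified by five coefficients. Let $K$ be the field generated by these at most $22$ numbers.

Since the $v_n^s$ are distinct, $G$ is nonconstant. So in every arm $t_s$, and hence $v_l^s$, is algebraic over $K(v_n^s)$. This contradicts Lemma 4. Thus $J=\{j\}$.

Put $e(x_{-j})=E_P[h_j\mid x_{-j}]$. The table in arm $s$ is now
$$P(x_j\mid x_{-j})\Big[1+(h_j-e)\frac{v_j^s}{1+v_j^se}\Big].$$
Let $\Omega$ be the nonempty set of $x_{-j}$ at which $h_j$ varies with $x_j$. On $\Omega$, the fraction is an affine function of $t_s$. For $e\neq\tilde e$, the functions $1$, $v/(1+ve)$ and $v/(1+v\tilde e)$ are linearly independent on any three distinct points, as one sees by clearing denominators. So $e$ is constant on $\Omega$.

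Off $\Omega$, $h_j$ vanishes and so does $e$. Since $E_Pe=0$, it follows that $e\equiv0$. Hence $I_j$ is independent of $X_{-j}$, and faithfulness implies that $X_j$ has no children.

The parents of such an $X_j$ are the variables on which at least one of its $23$ tables depends. Summing out $X_j$ leaves a regular, faithful model with a generic design, so the procedure can be repeated. ∎

**Theorem 4** (proof). *Sufficiency.* Independence of the latent variables gives the district factorization of Tian and Pearl (2002), namely $P_\lambda=\prod_DQ_D$ with
$$Q_D(x;\lambda)=E\prod_{i\in D}\big[(1-\lambda_i)p_i^{\rm off}+\lambda_iq_i\big].$$
The expectation is over the latent variables. Let $V$ be the causally ordered set of measured variables. We use three properties.

1. For each $x$, $Q_D$ is a polynomial in $(\lambda_i)_{i\in D}$ of degree at most one in each dosage. It is positive when these dosages lie in $(0,1]$.
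2. If all dosages in $D$ equal $1$, then $Q_D=\prod_{i\in D\cap V}q_i(x_i)$.
3. For an initial segment $A$ of $V$, let $Q_D^A$ be the sum of $Q_D$ over the coordinates in $(D\cap V)\setminus A$. Then $Q_D^A$ depends on $x$ only through $x_A$, and $Q_D^\varnothing=1$.

The third follows by summing from the last coordinate backward.

We prove a stronger statement by induction on $|V|$, for $V\subseteq\{1,\dots,N\}$. The first model may be any product $\prod_DQ_D$ with these properties, where the sets $D$ partition $\{1,\dots,N\}$ and have size at most $k$. The second is an actual model on $V$. If the two agree on the design, they agree for all $\lambda$. For empty $V$, both equal $1$.

Let $j$ be last in the second model, and let $Q'$ be the factor of its district. No other factor of that model depends on $x_j$. Let $D_j$ be the block containing $j$ in the first model.

We claim that no $Q_D$ with $D\ne D_j$ depends on $x_j$. Fix two values $x_j,\tilde x_j$, and for each such $D$ put
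$$R_D=Q_D(x_j,\cdot)/Q_D(\tilde x_j,\cdot).$$
If $R_D$ depends only on coordinates in an initial segment $A$, summation gives $R_D=Q_D^A(x_j,\cdot)/Q_D^A(\tilde x_j,\cdot)$. This has two consequences.

- If $R_D$ depends on no coordinate, then $R_D=1$.
- Otherwise, the last coordinate $n$ on which it depends belongs to $D$. For if $A$ ends at $n\notin D$, then $Q_D^A=Q_D^{A\setminus\{n\}}$ ignores $x_n$.

Suppose some $R_D\ne1$, and let $n$ be the last coordinate on which any of these ratios depends. Only the ratio of the block $D$ containing $n$ depends on $x_n$. Choose a box in $(x_j,x_n)$, with the two fixed values of $x_j$, on which the cross-ratio $\operatorname{cr}(Q_D)$ is not identically $1$ in $\lambda$. In every arm,
$$\operatorname{cr}(Q_D)\,\operatorname{cr}(Q_{D_j})=\operatorname{cr}(Q').$$
This equation involves twelve polynomials with at most $2^k$ coefficients each. By Lemma 4, it holds identically in $\lambda$.

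Set all dosages in $D_j$ to $1$. Then $\operatorname{cr}(Q_{D_j})=1$ by property 2. Also $\operatorname{cr}(Q')=1$, since $Q'$ becomes $q_j(x_j)$ times a function that ignores $x_j$. But $Q_D$ involves none of these dosages. So $\operatorname{cr}(Q_D)\equiv1$, a contradiction. The claim follows.

The conditional distributions of $X_j$ given the rest are therefore $Q_{D_j}/\sum_{x_j}Q_{D_j}$ and $Q'/\sum_{x_j}Q'$. They agree on the design, and so, by Lemma 4, for all $\lambda$.

Now sum out $x_j$. The second model remains an actual model. In the first, only $Q_{D_j}$ changes, and properties 1–3 persist on $V\setminus\{j\}$. By induction the marginals agree for all $\lambda$. Hence so do the joint distributions.

*Necessity.* For $i\le k$, choose a nonzero function $\phi_i$ with mean zero under $q_i$. For $i<k$, let $U_i\sim q_i$ be independent latent variables, and let $X_i=U_i$ when its switch is off. Give $X_k$ the off mechanism
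$$q_k(x_k)\Big[1+\phi_k(x_k)\sum_{S\subseteq\{1,\dots,k-1\}}c_S\prod_{i\in S}\phi_i(U_i)\prod_{i<k,\ i\notin S}\phi_i(x_i)\Big],$$
where the $c_S$ are small. Let every other variable be isolated, with law $q_i$.

Since $E[\phi_i(U_i)\mid x_i]=(1-\lambda_i)\phi_i(x_i)$ for $i<k$,
$$P_\lambda(x)=\prod_iq_i(x_i)\cdot\Big[1+(1-\lambda_k)\prod_{i\le k}\phi_i(x_i)\sum_Sc_S\prod_{i\in S}(1-\lambda_i)\Big].$$
With fewer than $2^{k-1}$ arms, some small nonzero vector $(c_S)$ makes the last sum vanish in every arm. That sum is a nonzero polynomial. So this model agrees on the design with the model in which every $c_S=0$, but differs from it at some $\lambda$. ∎

## References

Crandall, M. G., and P. H. Rabinowitz (1971), "Bifurcation from Simple Eigenvalues", *Journal of Functional Analysis* 8: 321–340.

Eaton, D., and K. Murphy (2007), "Exact Bayesian Structure Learning from Uncertain Interventions", *Proceedings of AISTATS*.

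Eberhardt, F., C. Glymour, and R. Scheines (2005), "On the Number of Experiments Sufficient and in the Worst Case Necessary to Identify All Causal Relations among N Variables", *Proceedings of UAI*, 178–184.

Eberhardt, F., and R. Scheines (2007), "Interventions and Causal Inference", *Philosophy of Science* 74: 981–995.

Hauser, A., and P. Bühlmann (2014), "Two Optimal Strategies for Active Learning of Causal Models from Interventional Data", *International Journal of Approximate Reasoning* 55: 926–939.

Hu, H., Z. Li, and A. Vetta (2014), "Randomized Experimental Design for Causal Graph Discovery", *Proceedings of NIPS*.

Korb, K., L. Hope, A. Nicholson, and K. Axnick (2004), "Varieties of Causal Intervention", *Proceedings of PRICAI*.

Kumar, A., K. Shiragur, and C. Uhler (2024), "Learning Mixtures of Unknown Causal Interventions", *Proceedings of NeurIPS*. arXiv:2411.00213.

Kumar, A., and G. Sinha (2021), "Disentangling Mixtures of Unknown Causal Interventions", *Proceedings of UAI*. arXiv:2210.03242.

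Montagna, F. (2026), "On the Identifiability of Causal Graphs with the Invariance Principle", *Proceedings of ICLR*. arXiv:2510.13583.

Montagna, F., and F. Locatello (2026), "Causal Learning with the Invariance Principle". arXiv:2605.13589.

Rolland, P., et al. (2022), "Score Matching Enables Causal Discovery of Nonlinear Additive Noise Models", *Proceedings of ICML*.

Rothenhäusler, D., C. Heinze, J. Peters, and N. Meinshausen (2015), "backShift: Learning Causal Cyclic Graphs from Unknown Shift Interventions", *Proceedings of NIPS*.

Shyamal, D., J. Zhang, and C. Uhler (2025), "Probabilistic Factorial Experimental Design for Combinatorial Interventions", *Proceedings of ICML*. arXiv:2506.03363.

Sontag, E. D. (2002), "For Differential Equations with r Parameters, 2r+1 Experiments Are Enough for Identification", *Journal of Nonlinear Science* 12: 553–583.

Tian, J., and J. Pearl (2002), "A General Identification Condition for Causal Effects", *Proceedings of AAAI*.

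Verma, T., and J. Pearl (1990), "Equivalence and Synthesis of Causal Models", *Proceedings of UAI*.

Yang, K. D., A. Katcoff, and C. Uhler (2018), "Characterizing and Learning Equivalence Classes of Causal DAGs under Interventions", *Proceedings of ICML*. arXiv:1802.06310.
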